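# A SHORT PROOF OF THE GOLUB–OVERTON ERROR BOUND FOR THE INEXACT CHEBYSHEV METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Golub and Overton bounded the error of the preconditioned Chebyshev iteration when the preconditioned matrix is diagonalizable and every inner system is solved to a fixed relative residual. We prove their theorem, under the same hypotheses, by one short induction. The error recurrence is factored into two first-order recurrences, and each is estimated by the triangle inequality. The resulting bound has one term fewer than the original, and it is attained by a family of symmetric problems. The same induction gives the corresponding bound for the second-order Richardson method, for symmetric positive definite problems whose spectrum lies in the estimated interval.

## 1. INTRODUCTION

Every step of a preconditioned Chebyshev iteration calls for the solution of an auxiliary linear system, and this system is often solved only approximately. For the exact iteration, see Golub and Varga (1961) and Manteuffel (1977). The basic error bound for the inexact iteration, with a diagonalizable but possibly nonsymmetric preconditioned matrix, is Theorem 1 of Golub and Overton (1987). Our purpose is to give a simpler proof of it.

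The original proof first solves an inhomogeneous difference equation in closed form, with double roots as a separate case. It then estimates the resulting quotients of hyperbolic sines, obtaining a triangular system of inequalities, and inverts this system by a Neumann series. Finally, it differences the majorant twice to obtain a scalar recurrence, and solves that recurrence. We replace all of these steps by the induction in Lemma 1, which involves no sums over earlier iterates and no case distinctions.

Among later papers, Giladi, Golub and Keller (1998) let the inner tolerance vary from step to step. Perturbed Chebyshev recurrences are also studied by van den Eshof and Sleijpen (2004), Cohen, Kyng, Pachocki, Peng and Rao (2014, Appendix A) and Musco, Musco and Sidford (2018). These three papers control the accumulated error through Chebyshev polynomials of the second kind, which are the hyperbolic quotients just mentioned. Mezzarobba (2023) bounds errors in linear recurrences by majorant series, and Pasechnyuk-Vilensky and Takáč (2026) study the first-order response to relative errors.

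Our reduction of the iteration to a diagonal recurrence is that of Golub and Overton, and so is the idea of a scalar majorant. Splitting a second-order recurrence into two of first order is also classical. It underlies the summed form of Störmer's method (Henrici (1962)) and Reinsch's modification of the Goertzel–Clenshaw algorithm (Stoer and Bulirsch (1980)). Our contribution is to apply such a splitting to the difference between the inexact and exact errors, so that the majorant can be verified directly. We know of no earlier proof of the theorem along these lines.

Section 2 contains the complete proof and uses no result from the papers cited. The remaining sections are supplements. In Section 3 we specialize to symmetric and skew-symmetric iterations and exhibit a case of equality. In Section 4 we apply Lemma 1 to the Richardson method.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $k$ runs over $0,1,2,\ldots$ unless a range is given. A label such as GO(2.37) refers to an equation of Golub and Overton (1987).

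## 2. THE INEXACT CHEBYSHEV METHOD

Let $Ax=b$ be a real system with a splitting $A=M-N$, where $A$ and $M$ are nonsingular. Suppose that $M^{-1}A$ is diagonalizable:

$$M^{-1}A=V\,\mathrm{Diag}(\lambda_j)\,V^{-1}.$$

The method has two parameters $\ell$ and $u$, which estimate the foci of an ellipse in the right half plane enclosing the spectrum. They are either real with $\ell<u$ or a nonreal conjugate pair, and $\ell+u>0$. We make no assumption on the quality of these estimates. Put

$$\alpha=\frac{2}{\ell+u},\qquad \mu=\frac{u+\ell}{u-\ell},\qquad c_0=1,\quad c_1=\mu,\quad c_{k+1}=2\mu c_k-c_{k-1}. \tag{2.1}$$

Thus $c_k=\cosh k\psi$, where $\cosh\psi=\mu$. The method is defined when no $c_k$ vanishes, and we assume this. Starting from any $x_0$, it computes

$$x_1=x_0+\alpha z_0,\qquad x_{k+1}=x_{k-1}+\omega_{k+1}(\alpha z_k+x_k-x_{k-1}),\quad k\ge1, \tag{2.2}$$

where $\omega_{k+1}=2\mu c_k/c_{k+1}$ and, for a fixed $\delta\in(0,1)$,

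$$Mz_k=r_k+q_k,\qquad r_k=b-Ax_k,\qquad \|q_k\|\le\delta\|r_k\|. \tag{2.3}$$

(The factor $\alpha$ in the first step is missing from GO(2.3) as printed, but it is present in GO(2.15), on which their theorem rests.)

Write $e_k=x-x_k$, $K=I-\alpha M^{-1}A$ and $p_k=-\alpha M^{-1}q_k$. Since $r_k=Ae_k$, we have $e_k-\alpha z_k=Ke_k+p_k$, and (2.2) becomes

$$e_1=Ke_0+p_0,\qquad e_{k+1}=\omega_{k+1}(Ke_k+p_k)+(1-\omega_{k+1})e_{k-1},\quad k\ge1. \tag{2.4}$$

Also $\|q_k\|\le\delta\|AV\|\,\|V^{-1}e_k\|$ by (2.3), so

$$\|V^{-1}p_k\|\le\epsilon\|V^{-1}e_k\|,\qquad\text{where}\quad \epsilon=\delta\alpha\|V^{-1}M^{-1}\|\,\|AV\|. \tag{2.5}$$

We have $V^{-1}KV=\Sigma=\mathrm{Diag}(\sigma_j)$ with $\sigma_j=1-\alpha\lambda_j$. Choose $\theta_j$ with $\cosh\theta_j=\mu\sigma_j$ and $\mathrm{Re}\,\theta_j\ge0$, and let

$$\rho=\max_j|e^{\theta_j}|,\qquad P=\rho^{-1}\mathrm{Diag}(e^{\theta_j}),\qquad Q=\rho^{-1}\mathrm{Diag}(e^{-\theta_j}). \tag{2.6}$$

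Then $P$ and $Q$ commute, both have norm at most one, and

$$P+Q=2\mu\rho^{-1}\Sigma,\qquad PQ=\rho^{-2}I.$$

Now rescale by setting

$$f_k=\rho^{-k}c_kV^{-1}e_k,\qquad g_k=\mu\rho^{-k-1}c_kV^{-1}p_k,\qquad \eta=\epsilon|\mu|/\rho .$$

By (2.1), $c_{k+1}(1-\omega_{k+1})=-c_{k-1}$. Hence (2.4) and (2.5) read

$$f_1=\tfrac12(P+Q)f_0+g_0, \tag{2.7}$$

$$f_{k+1}=(P+Q)f_k-PQf_{k-1}+2g_k,\quad k\ge1, \tag{2.8}$$

$$\|g_k\|\le\eta\|f_k\|. \tag{2.9}$$

Taking norms directly in (2.8) would lose the minus sign. The following lemma retains it, and shows that nothing worse can happen than in the scalar case $P=Q=1$, $g_k=\eta f_k$.

**LEMMA 1** *Let $P$ and $Q$ be commuting matrices of norm at most one, let $\eta\ge0$, and let the vectors $f_k$, $g_k$ satisfy (2.8) and (2.9). Suppose that the real numbers $\tau_k$ satisfy*

$$\tau_{k+1}=2(1+\eta)\tau_k-\tau_{k-1},\quad k\ge1, \tag{2.10}$$

*with $\tau_0=\|f_0\|$ and $\tau_1-\tau_0\ge\|f_1-\tfrac12(P+Q)f_0\|$. Then $\|f_k\|\le\tau_k$.*

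*Proof* Let

$$y_k=f_k-\tfrac12(P^k+Q^k)f_0,\qquad h_k=y_{k+1}-Py_k,$$

so that $\|f_k\|\le\tau_0+\|y_k\|$. Both $P^kf_0$ and $Q^kf_0$ satisfy (2.8) without the term $2g_k$. Therefore $y_k$ satisfies (2.8) with that term, and this equation factors as

$$y_k=Py_{k-1}+h_{k-1},\qquad h_k=Qh_{k-1}+2g_k,\qquad k\ge1.$$

We claim that

$$\|y_k\|\le\tau_k-\tau_0,\qquad \|h_k\|\le\tau_{k+1}-\tau_k. \tag{2.11}$$

For $k=0$ this holds by hypothesis, since $y_0=0$ and $h_0=y_1$. If it holds for $k-1$, then

$$\|y_k\|\le\|y_{k-1}\|+\|h_{k-1}\|\le\tau_k-\tau_0 .$$

Hence $\|f_k\|\le\tau_k$, and so

$$\|h_k\|\le\|h_{k-1}\|+2\eta\|f_k\|\le\tau_k-\tau_{k-1}+2\eta\tau_k=\tau_{k+1}-\tau_k .$$

This proves (2.11), and with it the lemma. □

Define $\varphi>0$ by $\cosh\varphi=1+\eta$, and take $\tau_k=\|f_0\|\cosh k\varphi$. This sequence satisfies (2.10), and $\tau_1-\tau_0=\eta\|f_0\|\ge\|g_0\|$. In view of (2.7), Lemma 1 gives $\|f_k\|\le\|f_0\|\cosh k\varphi$. Undoing the scaling, we have proved:

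**THEOREM 1** *Let $M^{-1}A$ be diagonalizable, and let $x_k$ be generated by the inexact Chebyshev method (2.1)–(2.3). Then*

$$\|V^{-1}e_k\|\le\frac{\rho^k\cosh k\varphi}{|\cosh k\psi|}\,\|V^{-1}e_0\|, \tag{2.12}$$

*where $\epsilon$ and $\rho$ are given by (2.5) and (2.6), $\psi=\cosh^{-1}\mu$ and $\varphi=\cosh^{-1}(1+\epsilon|\mu|/\rho)$. In particular, the Golub–Overton bound GO(2.37) holds:*

$$\|V^{-1}e_k\|\le\frac{\rho^k\left[\cosh k\varphi+\dfrac{\epsilon|\mu|}{\rho}\,\dfrac{\sinh k\varphi}{\sinh\varphi}\right]}{|\cosh k\psi|}\,\|V^{-1}e_0\|. \tag{2.13}$$

□

The bound (2.13) follows from (2.12) because the added term is non-negative. The two bounds differ by the factor $1+\tanh(\varphi/2)\tanh k\varphi<2$, so they give the same rate. The extra term arises in the original proof because a factor $\frac12$ in the first perturbation is discarded. Had it been kept, that proof would also have given (2.12).

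## 3. THE SYMMETRIC AND SKEW-SYMMETRIC VERSIONS OF THE METHOD

Let $M$ be symmetric positive definite, and let $N$ be symmetric or skew-symmetric. Then $M^{-1/2}AM^{-1/2}=I-M^{-1/2}NM^{-1/2}$ is normal, and so is diagonalized by a unitary matrix $U$. We may take $V=M^{-1/2}U$, which gives

$$\|V^{-1}e_k\|=\|M^{1/2}e_k\|,\qquad \epsilon=\delta\alpha\|M^{-1/2}\|\,\|AM^{-1/2}\|. \tag{3.1}$$

Theorem 1 therefore yields:

**THEOREM 2** *If $M$ is symmetric positive definite and $N$ is symmetric or skew-symmetric, the inexact Chebyshev method satisfies*

$$\|M^{1/2}e_k\|\le\frac{\rho^k\cosh k\varphi}{|\cosh k\psi|}\,\|M^{1/2}e_0\|, \tag{3.2}$$

*with $\epsilon$ given by (3.1) and $\rho$, $\varphi$, $\psi$ as in Theorem 1.* □

Equality can occur, for any $0<\ell<u$ and any $\delta$. Let $M=I$, and let $A$ be symmetric with spectrum in $[\ell,u]$ and largest eigenvalue $u$. Every $\mu\sigma_j$ lies in $[-1,1]$, so $\rho=1$; also $\epsilon=\delta\alpha u$. Take $e_0$ to be an eigenvector belonging to $u$, and take $q_k=\delta r_k$. By (2.4) every $e_k$ is a multiple of $e_0$. Since $\mu(1-\alpha u)=-1$, we have

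$$\mu(Ke_k+p_k)=-(1+\epsilon\mu)e_k=-(\cosh\varphi)\,e_k .$$

It follows from (2.4) that $c_ke_k=(-1)^k(\cosh k\varphi)\,e_0$. Thus (3.2) is an equality at every step.

## 4. THE SYMMETRIC INEXACT SECOND-ORDER RICHARDSON METHOD

In this section $M$ is symmetric positive definite, $A$ is symmetric, and every $\lambda_j$ lies in $[\ell,u]$, where $0<\ell<u$. Thus (3.1) applies, $\mu>1$, and $\rho=1$ in (2.6). The Richardson method is (2.2), (2.3) with every $\omega_{k+1}$ replaced by the constant

$$\omega=\frac{2}{1+\sqrt{1-\mu^{-2}}}\in(1,2).$$

Equations (2.4) and (2.5) remain valid. Let $\kappa=\sqrt{\omega-1}$ and $\beta=2/\omega-1\in(0,1)$, and note that $\omega=2\mu\kappa$. This time we rescale by

$$f_k=\kappa^{-k}V^{-1}e_k,\qquad g_k=\mu\kappa^{-k}V^{-1}p_k,\qquad \eta=\epsilon\mu .$$

Then (2.8) and (2.9) hold as before, while the first step becomes

$$f_1=(1+\beta)\left[\tfrac12(P+Q)f_0+g_0\right].$$

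Consequently $\|f_1-\tfrac12(P+Q)f_0\|\le(\beta+2\eta)\|f_0\|$. With $\cosh\varphi=1+\eta$, the sequence

$$\tau_k=\left[\cosh k\varphi+(\beta+\eta)\frac{\sinh k\varphi}{\sinh\varphi}\right]\|f_0\|$$

satisfies (2.10), with $\tau_0=\|f_0\|$ and $\tau_1-\tau_0=(\beta+2\eta)\|f_0\|$. Lemma 1 now gives the bound GO(5.16):

**THEOREM 3** *If $M$ is symmetric positive definite, $A$ is symmetric, and the spectrum of $M^{-1}A$ lies in $[\ell,u]$ with $0<\ell<u$, then the inexact Richardson method with $x_1=x_0+\alpha z_0$ satisfies*

$$\|M^{1/2}e_k\|\le\kappa^k\left[\cosh k\varphi+\left(\frac{1-\kappa^2}{1+\kappa^2}+\frac{\omega\epsilon}{2\kappa}\right)\frac{\sinh k\varphi}{\sinh\varphi}\right]\|M^{1/2}e_0\|,$$

*where $\kappa=\sqrt{\omega-1}$, $\varphi=\cosh^{-1}(1+\omega\epsilon/(2\kappa))$ and $\epsilon$ is given by (3.1).* □

## 5. CONCLUSIONS

The Golub–Overton bound follows from a change of variables and the two inequalities (2.11). Once the exact error has been subtracted, the recurrence factors into two first-order recurrences governed by contractions. These are majorized by a scalar Chebyshev sequence, less its initial value, and by its first difference. The location of the eigenvalues enters this induction only through $\|P\|\le1$ and $\|Q\|\le1$, which is why real, complex and double characteristic roots need no separate treatment.
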